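\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textbf{Limit Theory and Sharp Optimality for BHEP Tests\\
Maximized over the Smoothing Parameter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
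The Baringhaus--Henze--Epps--Pulley (BHEP) tests of multivariate normality depend on a smoothing parameter $\beta$, whose best value depends on the unknown alternative. For one fixed $\beta$, the limiting null law is now known through its complete spectrum. This paper treats the test that maximizes the standardized statistic over all $\beta>0$, in any fixed dimension $d$ and with estimated mean and covariance. The maximum obeys a Darling--Erd\H{o}s law, and the smallest of the spectral $p$-values, multiplied by $\log n\,\{2\log\log n/(\pi d)\}^{1/2}$, is asymptotically standard exponential. Power is studied for alternatives whose standardized versions have uniformly bounded densities and fourth moments. Suppose that the signal-to-noise ratio is at least $(2\log\log n)^{1/2}+h$ for some $\beta$ in a central range, which covers almost all of $[1,n^{2/d}]$ on the logarithmic scale. Then the worst-case power at level $\alpha$ tends to $\alpha+(1-\alpha)\Phi(h)$, and no test does better. Under the same bounds, the exact adaptive separation constant for testing normality is determined for Sobolev alternatives whose smoothness ranges over any nondegenerate compact interval in $(0,\infty)$. Linear combinations of BHEP statistics come arbitrarily close to this constant. For smoothness $s\geq1$, the maximized test itself has an explicit guaranteed efficiency, about $0.95$ when $d=s=1$.
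\end{abstract}

\noindent\emph{Keywords:} adaptive testing, BHEP test, Darling--Erd\H{o}s theorem, Gaussian kernel, minimax power, multivariate normality, smoothing parameter, strong approximation

\noindent\emph{2020 MSC:} Primary 62H15, 62G10; Secondary 60G70, 62C20, 62E20

\section{Introduction}\label{sec:intro}

Most omnibus tests of multivariate normality come in families indexed by a tuning parameter, and the user has to pick one member. The best understood family is that of the BHEP tests, which go back to \citet{EP83}, \citet{BH88}, and \citet{HZ90}. The review by \citet{EH20} describes this family and its competitors.

Let $X_1,\ldots,X_n$, $n\geq d+1$, be independent random vectors with a common density on $\R^d$. Write $\overline X_n$ for their mean, $S_n$ for their covariance matrix with divisor $n$, and $Y_j:=S_n^{-1/2}(X_j-\overline X_n)$. Let $\Psi_n$ be the empirical characteristic function of the $Y_j$, let $\Psi_0(t):=\exp(-\|t\|^2/2)$, and let $\mu_\beta:=N_d(0,\beta^2I_d)$. The BHEP statistic is
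\begin{align}
T_{n,\beta}&:=n\int|\Psi_n-\Psi_0|^2\rd\mu_\beta\notag\\
&=\frac1n\sum_{j,k=1}^ne^{-\beta^2\|Y_j-Y_k\|^2/2}
-\frac{2}{(1+\beta^2)^{d/2}}\sum_{j=1}^ne^{-\beta^2\|Y_j\|^2/(2+2\beta^2)}
+\frac{n}{(1+2\beta^2)^{d/2}}.\label{eq:T}
\end{align}
It is affine invariant. \citet{HW97} showed that, under normality and with $\beta$ fixed, it converges in law to
\[
T_\beta(d):=\sum_{j\geq1}\lambda_j(\beta,d)N_j^2 .
\]
Here the $N_j$ are independent standard normal variables, and $\lambda_1(\beta,d)\geq\lambda_2(\beta,d)\geq\cdots>0$ are the eigenvalues of a covariance operator. \citet{EEHOR26} recently found these eigenvalues for all $d$ and $\beta$; see also \citet{GPT26} for $d=1$ and \citet{EH26} for fast approximations. One can therefore compute, for every $\beta$,
\begin{equation}\label{eq:Zp}
Z_n(\beta):=\frac{T_{n,\beta}-m_\beta}{\sigma_\beta},\qquad
p_n(\beta):=1-F_\beta(T_{n,\beta}),
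\end{equation}
where $m_\beta$, $\sigma_\beta^2$, and $F_\beta$ are the mean, variance, and distribution function of $T_\beta(d)$.

This leaves the choice of $\beta$ open. Power depends strongly on that choice \citep{T09}. Once the whole curve $\beta\mapsto p_n(\beta)$ is available, it is natural to select the most significant value. Two questions follow. By how much does the selection inflate significance? And could a different procedure make better use of the data?

Fixed-$\beta$ theory does not answer them. \citet{H97} found the limits of $T_{n,\beta}$ as $\beta\downarrow0$ and $\beta\to\infty$, and \citet[Remark~6.2]{EEHOR26} observed that the two iterated limits in $\beta\to\infty$ and $n\to\infty$ need different normalizations. \citet{G00} treated a single nonrandom sequence $\beta_n\to\infty$. The selection and combination rules of \citet{T11,T19} and \citet{AS15} use finitely many candidates.

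More is known in the theory of adaptive testing. \citet{S96} and \citet{I00} showed that unknown smoothness costs an iterated logarithm, and \citet{FL06} obtained adaptive rates for univariate location-scale hypotheses. For Gaussian kernels, the closest work is that of \citet{LY24}. They maximize a standardized statistic over a restricted range of bandwidths, with a fully specified null distribution in the goodness-of-fit case. \citet{Sch23} and \citet{HS26} aggregate kernel tests over finite grids. These papers give separation rates up to constants. Limit laws and exact constants are known in the Gaussian sequence model. There \citet{F96} calibrated an adaptive Neyman test by the theorem of \citet{DE56}, \citet{E90} found the nonadaptive constant, and \citet{IS03} developed sharp adaptive asymptotics. We know of no limit law for the maximum of the BHEP statistics over all $\beta$, and of no exact adaptive constant for testing normality.

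This paper answers both questions for every fixed $d$. Its central object is
\[
M_n:=\sup_{\beta>0}Z_n(\beta),
\]
with no grid and no truncation. Theorem~\ref{thm:null} gives the limiting null laws of $M_n$ and of $\inf_{\beta>0}p_n(\beta)$. Theorem~\ref{thm:power} shows that the test based on $M_n$ attains the largest possible worst-case power against alternatives that are visible at some unknown $\beta$ in a central range. Theorem~\ref{thm:Sobolev} gives the exact adaptive separation constant over Sobolev classes and bounds the loss caused by using Gaussian weights. Both power theorems assume bounded standardized densities and fourth moments.

The main tool is a strong approximation of $u\mapsto Z_n(e^u)$ by a drift plus a stationary Gaussian process. It holds almost up to $\beta^d=n^2$, well beyond the range $\beta^d=o(n)$ in which the associated density estimator is consistent. Several ingredients are borrowed. The martingale treatment of degenerate $U$-statistics follows \citet{Ha84}; \citet{CH26} give recent general approximations for vectors of such statistics. The truncation of averaged likelihood ratios is taken from \citet{IS03}, the optimal Sobolev weights from \citet{E90}, and the logistic Gaussian priors from \citet{L88}.

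Section~\ref{sec:def} fixes notation, and Section~\ref{sec:results} states the theorems. Section~\ref{sec:approx} states the approximations and constructs the least favorable alternatives. All proofs are in Section~\ref{sec:proofs}. Section~\ref{sec:num} tabulates the efficiency bound.

\section{Definitions and notation}\label{sec:def}

The dimension $d$ is fixed, and limits refer to $n\to\infty$. Let $\varphi$ be the standard normal density on $\R^d$ and $\Phi$ the univariate standard normal distribution function. Write $\widehat v(x):=\int e^{\ii t^\top x}v(t)\rd t$, and let $\|v\|_p$ be the Lebesgue $L^p$ norm. When $\Psi_0$ serves as a weight, it is denoted by $w$. Put
\[
\ell:=\log n,\quad a_n:=(2\log\ell)^{1/2},\quad r_n:=(\log\ell)^{3/2},\quad
\cI_n:=\Big[r_n,\frac{2\ell}{d}-r_n\Big],\quad \kappa:=2^{-1/2}\pi^{-d/2}.
\]
A sequence is \emph{negligible} if it is $O(\ell^{-A})$ for every $A>0$. Every positive power of $e^{-r_n}$ is negligible.

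The following facts are contained in \citet[Remarks~6.1 and~6.2]{EEHOR26}. For $\beta\geq1$,
\begin{equation}\label{eq:source}
m_\beta=1+O(\beta^{-d}),\quad
\sigma_\beta^2=2(1+4\beta^2)^{-d/2}+O(\beta^{-2d}),\quad
\lambda_1(\beta,d)=O(\beta^{-d}).
\end{equation}
As $\beta\downarrow0$, one eigenvalue is asymptotic to $(d+4)\beta^6/2$. Since $\sigma_\beta$ is positive and continuous, it follows that $\inf_{\beta\leq1}\beta^{-6}\sigma_\beta>0$ and that
\begin{equation}\label{eq:sigma}
\frac{(2\pi\beta^2)^{-d/2}}{\sigma_\beta}=\kappa\beta^{-d/2}\{1+O(\beta^{-1})\},\qquad\beta\geq1,
\end{equation}
where the factor in braces is bounded away from zero.

If $X$ has density $f$, mean $\mu$, and covariance matrix $\Sigma$, let $f^\circ$ be the density of $\Sigma^{-1/2}(X-\mu)$ and $\Psi$ its characteristic function. Fix any $R>d(d+2)$, and define
\[
\cF:=\Big\{f:\ \|f^\circ\|_\infty\leq R,\ \int\|x\|^4f^\circ(x)\rd x\leq R\Big\}.
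\]
Set $\delta=\delta_f:=\sqrt n(\Psi-\Psi_0)$. The \emph{signal-to-noise ratio} at $\beta$ and its largest value are
\[
D_n(\beta)=D_n(\beta,f):=\frac1{\sigma_\beta}\int|\delta|^2\rd\mu_\beta,\qquad
D_n^*=D_n^*(f):=\sup_{\beta\geq1}D_n(\beta,f).
\]
By \eqref{eq:sigma}, for $\beta\geq1$,
\begin{equation}\label{eq:D}
D_n(\beta)=\frac{\kappa\{1+O(\beta^{-1})\}}{\beta^{d/2}}\int|\delta(t)|^2w(t/\beta)\rd t,\qquad
\int|\delta(t)|^2w(t/\beta)\rd t\leq C\beta^{d/2}D_n^* .
\end{equation}
For $s\geq0$, the Sobolev distance of $f$ from normality is
\[
|f|_s:=\Big\{(2\pi)^{-d}\int\|t\|^{2s}|\Psi(t)-\Psi_0(t)|^2\rd t\Big\}^{1/2},
\]
so that $|f|_0=\|f^\circ-\varphi\|_2$. The class $\cF$ and the quantities $D_n(\beta,f)$ and $|f|_s$ are affine invariant.

Positive constants $C$ and $c_0$ may change from line to line. They depend only on $d$, $R$, and other quantities declared fixed. The density may depend on $n$, and all $O_\PP$ and $o_\PP$ statements are uniform over the class of densities in question. A sequence of tests $\phi_n$ has \emph{asymptotic level} $\alpha$ if $\limsup\EE_\varphi\phi_n\leq\alpha$. Such tests may be randomized and need not be invariant.

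Finally, $G$ denotes a centered stationary Gaussian process on $\R$ with smooth paths and
\[
\Cov\{G(u),G(u')\}=\cosh(u-u')^{-d/2}.
\]
This is a covariance, being the inner product of the unit vectors $\pi^{-d/4}\beta^{-d/2}w(\cdot/\beta)$ in $L^2(\R^d)$ at $\beta=e^u$ and $\beta=e^{u'}$.

\section{The tuning problem and main results}\label{sec:results}

\subsection{The limiting null distribution}

\begin{theorem}[Maximum over all smoothing parameters]\label{thm:null}
Let the observations have a nondegenerate $d$-variate normal distribution, and let $x>0$.

\emph{(i) Largest standardized statistic.} One has
\[
\PP\bigg(M_n\leq\Big\{2\log\frac{\log n}{\pi\sqrt{2d}\,x}\Big\}^{1/2}\bigg)\to e^{-x}.
\]

\emph{(ii) Smallest spectral $p$-value.} With $\nu_n:=\log n\,\{2\log\log n/(\pi d)\}^{1/2}$,
\[
\PP\Big(\nu_n\inf_{\beta>0}p_n(\beta)>x\Big)\to e^{-x}.
\]
\end{theorem}

Thus the whole BHEP family behaves like $\nu_n$ independent tests. This calibrates every selection rule at once.

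\begin{corollary}[Arbitrary data-driven tuning]\label{cor:select}
Under normality, every sequence of positive statistics $\widehat\beta_n$ satisfies
\[
\limsup\PP\{\nu_np_n(\widehat\beta_n)\leq x\}\leq1-e^{-x},\qquad x>0 .
\]
For a suitable such sequence, these probabilities converge to $1-e^{-x}$.
\end{corollary}

\subsection{Exact worst-case power}

Fix $\alpha\in(0,1)$. The \emph{maximized BHEP test} rejects when $M_n>c_n$, where $c_n$ is any sequence with $\PP_\varphi(M_n>c_n)\to\alpha$. One may use Theorem~\ref{thm:null}(i) with $x=-\log(1-\alpha)$. One may also use the exact null quantile, which involves no unknown parameter. For $h\in\R$, let
\[
\mathcal A_n(h):=\Big\{f\in\cF:\ \max_{\log\beta\in\cI_n}D_n(\beta,f)\geq a_n+h\Big\}.
\]

\begin{theorem}[Optimality of the maximized test]\label{thm:power}
Let $\varepsilon>0$ and $h\in\R$.

\emph{(i) Detection.} $\PP_f(M_n>c_n)\to1$ uniformly over $f\in\cF$ with $D_n^*(f)\geq(1+\varepsilon)a_n$.

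\emph{(ii) Power at the boundary.} One has
\[
\inf_{f\in\mathcal A_n(h)}\PP_f(M_n>c_n)\to\alpha+(1-\alpha)\Phi(h).
\]

\emph{(iii) Bound for all tests.} Every sequence of tests $\phi_n$ of asymptotic level $\alpha$ satisfies
\[
\limsup\inf_{f\in\mathcal A_n(h)}\EE_f\phi_n\leq\alpha+(1-\alpha)\Phi(h).
\]
\end{theorem}

Letting $h\to-\infty$ in part (iii) shows that no test has worst-case power above its level, asymptotically, when $1+\varepsilon$ in part (i) is replaced by $1-\varepsilon$.

\subsection{Sobolev alternatives}

The classes $\mathcal A_n(h)$ are defined through the BHEP family. The next comparison uses classes that make no reference to it. Fix $L>0$. For $s,c>0$, define $\rho=\rho_n(s,c)$ by
\begin{equation}\label{eq:rho}
C_{d,s}\,n\rho^2\Big(\frac\rho L\Big)^{d/(2s)}=c\,a_n,\qquad
C_{d,s}^2:=(4\pi)^d\,\Gamma\Big(\frac d2+1\Big)\frac{d+2s}{d+4s}\Big(\frac d{d+4s}\Big)^{d/(2s)} .
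\end{equation}
Thus $\rho_n(s,c)$ is an explicit multiple of $(\sqrt{\log\log n}/n)^{2s/(4s+d)}$. Put
\[
\mathcal B_n(s,c):=\{f\in\cF:\ |f|_s\leq L,\ |f|_0\geq\rho_n(s,c)\}
\]
and
\begin{equation}\label{eq:eff}
e_{d,s}:=\bigg\{\frac{(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2+1)}\cdot\frac{d+4s}{2(d+2s)}\Big(1+\frac{4s}d\Big)^{d/(2s)}\bigg\}^{1/2}.
\end{equation}

\begin{theorem}[Exact adaptive constant for testing normality]\label{thm:Sobolev}
Fix $0<s_1<s_2<\infty$, and let $\mathcal B_n(c):=\bigcup_{s_1\leq s\leq s_2}\mathcal B_n(s,c)$.

\emph{(i) Below the constant.} If $c<1$, every sequence of tests of asymptotic level $\alpha$ satisfies $\limsup\inf_{f\in\mathcal B_n(c)}\EE_f\phi_n\leq\alpha$.

\emph{(ii) Above the constant.} If $c>1$, there is a sequence of tests of asymptotic level $\alpha$ whose power tends to one uniformly on $\mathcal B_n(c)$. These tests depend on the data only through $(T_{n,\beta})_{\beta>0}$ and do not depend on $L$.

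\emph{(iii) The maximized test.} If $s\geq1$ and $c>1/e_{d,s}$, the power of the maximized BHEP test tends to one uniformly on $\mathcal B_n(s,c)$.
\end{theorem}

The radius in \eqref{eq:rho} depends on $n$ and $c$ only through $ca_n/n$. Hence $e_{d,s}$ is a lower bound for the efficiency of the maximized test relative to the best adaptive test, measured in sample size.

\begin{remark}[Keeping a preferred value of $\beta$]
The theorems guarantee no power at distance $n^{-1/2}$ from normality. Such power can be retained by rejecting when a level-$\alpha$ BHEP test with fixed $\beta$ rejects or when $M_n>a_n+1$. By Theorem~\ref{thm:null}, the asymptotic level is still $\alpha$. Theorems~\ref{thm:power}(i) and~\ref{thm:Sobolev}(iii) remain true for this test, because their proofs use only $c_n/a_n\to1$.
\end{remark}

\section{Gaussian approximation and least favorable alternatives}\label{sec:approx}

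By invariance, assume that $f=f^\circ$. The \emph{double centering} of a symmetric kernel $H^0$ is
\[
H^0(x,y)-\EE H^0(x,X_1)-\EE H^0(X_1,y)+\EE H^0(X_1,X_2).
\]
For $\beta=e^u$, let $H_u$ be the double centering of $H_u^0(x,y):=\sqrt2\,(2\beta)^{d/2}e^{-\beta^2\|x-y\|^2/2}$, and set
\[
U_n(u):=\frac1n\sum_{j<k}H_u(X_j,X_k).
\]
The first step removes the estimated parameters, uniformly in $\beta$.

\begin{proposition}[Reduction to a degenerate $U$-process]\label{prop:reduce}
Uniformly in $f\in\cF$,
\[
\sup_{1\leq\beta\leq n^{2/d}}
\frac{|Z_n(\beta)-D_n(\beta)-U_n(\log\beta)|}{\beta^{-1/8}(1+D_n^*)^{1/2}+n^{-1/2}(\ell+D_n^*)}=O_\PP(1).
\]
\end{proposition}

For $K,\Lambda\geq1$, say that a symmetric kernel $H$ has \emph{type} $(K,\Lambda)$ if, for all $x$ and $y$,
\[
\EE H(x,X_1)=0,\qquad |H(x,y)|\leq\Lambda K^{1/2},\qquad \EE|H(x,X_1)|\leq\Lambda K^{-1/2}.
\]
Since $f\leq R$, both $H_u$ and $\partial_uH_u$ have type $(e^{du},C)$ for $u\geq0$.

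\begin{lemma}[Coupling of degenerate $U$-statistics]\label{lem:U}
For $1\leq a\leq p$, let $H_a$ have type $(K_a,\Lambda)$ with $K_a\leq n^2$. Put
\[
W_a:=\frac1n\sum_{j<k}H_a(X_j,X_k),\qquad \epsilon:=\max_a\big(K_a^{-1/2}+K_a^{1/2}/n\big).
\]
Then $\EE W_a^4\leq C\Lambda^4$. Let $W'$ be a centered Gaussian vector whose covariances differ from those of $W=(W_1,\ldots,W_p)$ by at most $\epsilon'$. For $0<\vartheta\leq1$, there is a coupling with
\[
\PP\big(\max_a|W_a-W_a'|>\vartheta\big)\leq C(p\Lambda/\vartheta)^3(\epsilon+\epsilon').
\]
The constant $C$ is absolute.
\end{lemma}

\begin{proposition}[Strong approximation]\label{prop:strong}
Fix $A>0$. For $f\in\cF$ with $D_n^*(f)\leq\ell$, the sample and $G$ can be defined on one probability space so that, uniformly in such $f$,
\[
\sup_{u\in\cI_n}|Z_n(e^u)-D_n(e^u)-G(u)|=o_\PP(\ell^{-A}).
\]
\end{proposition}

Outside $\cI_n$, the statistic need not be approximately Gaussian. Under the null hypothesis, however, it is too small there to affect the maximum, because $r_n^{1/4}=o(a_n)$.

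\begin{proposition}[The outer ranges]\label{prop:edge}
Under normality, $\sup_{\log\beta\notin\cI_n}\max\{1,Z_n(\beta)\}=O_\PP(r_n^{1/4})$.
\end{proposition}

Both optimality theorems rest on one family of random densities. Fix $h\in\R$, $\varepsilon>0$, $k\in\N$, and a nonnegative even Schwartz function $q\neq0$. Let $\gamma_0$ be a smooth centered stationary Gaussian field on $\R^d$ with covariance function $\widehat q$. Let $B_1,\ldots,B_J$, depending on $n$, satisfy
\begin{equation}\label{eq:scales}
n^\varepsilon\leq B_j^d\leq n^{2-\varepsilon},\qquad B_{j+1}\geq e^{r_n}B_j,\qquad J\geq\varepsilon\ell/r_n .
\end{equation}
Put $\tau:=a_n+h$ and $\theta:=\sqrt2\,\tau/(\pi^{d/4}\|q\|_2)$, and define
\[
\gamma_j(x):=\Big(\frac{\theta B_j^{d/2}}n\Big)^{1/2}\gamma_0(B_jx),\qquad
f_j:=\frac{\varphi e^{\gamma_j}}{\int\varphi e^{\gamma_j}} .
\]

\begin{proposition}[Least favorable alternatives]\label{prop:prior}
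\emph{(i)} Uniformly in $j$, $\PP(f_j\in\cF)\to1$. Moreover,
\begin{equation}\label{eq:profile}
\int|\delta_{f_j}(t)|^2v(t/B_j)\rd t=\sqrt2\,\pi^{d/4}\tau B_j^{d/2}\Big\{\frac{\int qv}{\|q\|_2}+O_\PP(n^{-c_0})\Big\},
\end{equation}
uniformly over nonrandom choices of $j$ and of $v\in\{w\}\cup\{\|\cdot\|^{2s}:0\leq s\leq k\}$.

\emph{(ii)} Every sequence of tests of asymptotic level $\alpha$ satisfies
\[
\limsup\frac1J\sum_{j=1}^J\EE\big(\EE_{f_j}\phi_n\big)\leq\alpha+(1-\alpha)\Phi(h),
\]
where the outer expectation is over $\gamma_0$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

Proposition~\ref{prop:reduce} and Lemma~\ref{lem:U} come first. Together they give Propositions~\ref{prop:strong} and~\ref{prop:edge}, and hence Theorem~\ref{thm:null}. Proposition~\ref{prop:prior} uses only the lemma and enters the two power theorems.

\subsection{Proof of Proposition~\ref{prop:reduce}}

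Let $\psi_n$ be the empirical characteristic function of $X_1,\ldots,X_n$, and let $\widetilde\psi_n$ be the characteristic function of $N_d(\overline X_n,S_n)$. Put
\[
\xi:=\sqrt n(\psi_n-\Psi),\qquad\eta:=\sqrt n(\Psi_0-\widetilde\psi_n),\qquad
w_A(t):=(\det A)^{1/2}e^{-t^\top At/2}.
\]
Replacing $t$ by $S_n^{1/2}t$ in the definition of the statistic gives
\begin{equation}\label{eq:raw}
T_{n,\beta}=(2\pi\beta^2)^{-d/2}\int|\xi(t)+\delta(t)+\eta(t)|^2w_{S_n}(t/\beta)\rd t ,
\end{equation}
and the weight, including the prefactor, has integral one.

The fourth moment bound gives $\|\overline X_n\|+\|S_n-I_d\|=O_\PP(n^{-1/2})$. We may therefore work on the event where $\|\overline X_n\|\leq1$ and $I_d/2\leq S_n\leq2I_d$. There the mean value theorem yields
\begin{equation}\label{eq:eta}
\max_{|\nu|\leq3}\sup_te^{\|t\|^2/8}|\partial^\nu\eta(t)|=O_\PP(1),\qquad
|w_{S_n}(t)-w(t)|\leq C\|S_n-I_d\|\,w(t/2).
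\end{equation}

For a real even Schwartz function $v$, define the real random variables
\[
\mathcal U(v):=\frac1n\sum_{j\neq k}\int\{e^{\ii t^\top X_j}-\Psi(t)\}\overline{\{e^{\ii t^\top X_k}-\Psi(t)\}}v(t)\rd t,\qquad
\mathcal V(v):=\int\xi\overline\delta v .
\]
The kernel in $\mathcal U(v)$ is the double centering of $\widehat v(x-y)$. In particular, $U_n(\log\beta)=\kappa\beta^{-d/2}\mathcal U(w(\cdot/\beta))$. For nonrandom $v$, the bound $f\leq R$ and Plancherel's identity give
\begin{equation}\label{eq:UV}
\EE\,\mathcal U(v)^2\leq C\int v^2,\qquad\EE\,\mathcal V(v)^2\leq C\int|\delta|^2v^2 .
\end{equation}
Now take $v=w_{S_n}(\cdot/\beta)$ and expand:
\begin{align}
\int(|\xi+\delta+\eta|^2-1)v={}&\int|\delta|^2v+\mathcal U(v)+2\mathcal V(v)
+\int\{|\Psi|^2-2\operatorname{Re}(\psi_n\overline\Psi)\}v\notag\\
&+\int\big[2\operatorname{Re}\{(\xi+\delta)\overline\eta\}+|\eta|^2\big]v.\label{eq:expand}
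\end{align}

The following three estimates hold simultaneously for all $\beta\geq1$. By \eqref{eq:D} and \eqref{eq:eta}, replacing $v$ by $w(\cdot/\beta)$ in the first term costs $O_\PP(n^{-1/2})\beta^{d/2}D_n^*$. The fourth term is at most $3R\|\widehat v\|_1=3R(2\pi)^d(\det S_n)^{1/2}\leq C$ in absolute value. The fifth term is $O_\PP(1)\{1+(\beta^{d/2}D_n^*)^{1/2}\}$, by $\EE|\xi(t)|\leq1$, \eqref{eq:D}, \eqref{eq:eta}, and the Cauchy--Schwarz inequality.

For the second and third terms, let $\mathcal K$ be the convex body of symmetric matrices with $I_d/8\leq A\leq2I_d$. For integers $i\geq0$, consider the smooth random functions
\[
P_i(A):=2^{-id/2}\mathcal U(w_A(\cdot/2^i)),\qquad Q_i(A):=2^{-id/2}\mathcal V(w_A(\cdot/2^i)),\qquad A\in\mathcal K .
\]
Every partial derivative of $w_A(t)$ with respect to $A$ is bounded on $\mathcal K$ by a multiple of $w(t/4)$. Apply \eqref{eq:UV} to these derivatives, and use \eqref{eq:D} and the Sobolev embedding theorem on $\mathcal K$. This gives
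\[
\EE\|P_i\|_{C^1(\mathcal K)}^2\leq C,\qquad\EE\sup_{\mathcal K}Q_i^2\leq C2^{-id/2}D_n^* .
\]
Summing over $i$, we obtain
\[
\max_{2^i\leq n^{2/d}}\|P_i\|_{C^1}=O_\PP(\ell^{1/2}),\quad
\sup_i2^{-i/2}\|P_i\|_{C^1}=O_\PP(1),\quad
\sup_i2^{i/8}\sup_{\mathcal K}|Q_i|=O_\PP\big(\sqrt{D_n^*}\big).
\]
If $\beta=2^ib$ with $1\leq b<2$, then $w_A(t/\beta)=b^dw_{A/b^2}(t/2^i)$, and both $S_n/b^2$ and $I_d/b^2$ lie in $\mathcal K$. Hence, simultaneously for $1\leq\beta\leq n^{2/d}$,
\[
\kappa\beta^{-d/2}\mathcal U(v)=U_n(\log\beta)+O_\PP\big(\sqrt{\ell/n}\big),\qquad
\beta^{-d/2}\mathcal V(v)=\beta^{-1/8}O_\PP\big(\sqrt{D_n^*}\big),
\]
and $U_n(\log\beta)=\beta^{1/2}O_\PP(1)$.

Finally, multiply \eqref{eq:expand} by the quantity in \eqref{eq:sigma}. The left-hand side becomes $(T_{n,\beta}-1)/\sigma_\beta$, which is $Z_n(\beta)+O(\beta^{-d/2})$ by \eqref{eq:source}. The integral $\int|\delta|^2w(\cdot/\beta)$ becomes exactly $D_n(\beta)$. The factor $1+O(\beta^{-1})$ changes $U_n(\log\beta)$ by $\beta^{-1/2}O_\PP(1)$. Collecting the errors proves the proposition. \qed

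\subsection{Proof of Lemma~\ref{lem:U}}

Write $(H_a\circ H_b)(x,y):=\EE\{H_a(x,X_1)H_b(X_1,y)\}$. The definition of type gives
\[
\EE H_a(x,X_1)^2\leq\Lambda^2,\qquad\EE H_a(x,X_1)^4\leq\Lambda^4K_a .
\]
By Schur's test, the operator on $L^2(f)$ with kernel $H_a$ has norm at most $\Lambda K_a^{-1/2}$. Hence $H_a\circ H_b$ has Hilbert--Schmidt norm at most $\Lambda^2\epsilon$. It is also bounded by $\Lambda^2$ and centered in each argument. Note that $n^{-1/2}\leq\epsilon\leq2$.

The vectors $\Delta_k$ with coordinates $\Delta_{k,a}:=n^{-1}\sum_{j<k}H_a(X_j,X_k)$ are martingale differences with sum $W$. Given $X_k$, their summands are independent and centered. Therefore
\begin{equation}\label{eq:moments}
\EE\Delta_{k,a}^2\leq\frac{\Lambda^2}n,\qquad
\EE\Delta_{k,a}^4\leq\Lambda^4\Big(\frac{K_a}{n^3}+\frac3{n^2}\Big)\leq\frac{4\Lambda^4\epsilon^2}n,\qquad
\EE|\Delta_{k,a}|^3\leq\frac{2\Lambda^3\epsilon}n .
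\end{equation}
The conditional covariances given $X_1,\ldots,X_{k-1}$ are $V_{k,ab}=n^{-2}\sum_{i,j<k}(H_a\circ H_b)(X_i,X_j)$. Separating the terms with $i=j$ gives
\begin{equation}\label{eq:condcov}
(\operatorname{Var}V_{k,ab})^{1/2}\leq n^{-2}(n^{1/2}\Lambda^2+2n\Lambda^2\epsilon)\leq3\Lambda^2\epsilon/n .
\end{equation}
Rosenthal's inequality \citep[Theorem~2.12]{HH80} bounds $\EE W_a^4$ by a constant times $\EE(\sum_kV_{k,aa})^2+\sum_k\EE\Delta_{k,a}^4$. This proves the first assertion.

Let $\Delta_1',\ldots,\Delta_n'$ be independent centered Gaussian vectors, independent of the sample, with covariance matrices $\EE V_k$. Let $F$ be a bounded smooth function whose partial derivatives of orders two and three are bounded by $b_0$. For each $k$, expand $F(\Theta_k+\Delta_k)-F(\Theta_k+\Delta_k')$ around
\[
\Theta_k:=\sum_{j<k}\Delta_j+\sum_{j>k}\Delta_j' .
\]
The linear terms have mean zero. The quadratic terms are controlled by \eqref{eq:condcov} and the remainders by \eqref{eq:moments}. Summation gives
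\[
\Big|\EE F(W)-\EE F\Big(\sum_k\Delta_k'\Big)\Big|\leq Cb_0p^3\Lambda^3\epsilon .
\]
Linear interpolation between the two covariance matrices shows that replacing $\sum_k\Delta_k'$ by $W'$ costs at most $b_0p^2\epsilon'$.

For a closed set $E\subset\R^p$, let $E^\vartheta$ be its closed $\vartheta$-neighborhood in the maximum norm. Convolve the indicator of $E^{\vartheta/2}$ with a product of smooth densities supported in $[-\vartheta/2,\vartheta/2]$, all rescaled from one fixed density. The result satisfies $1_E\leq F\leq1_{E^\vartheta}$, with $b_0\leq C\vartheta^{-3}$. Thus
\[
\PP(W\in E)\leq\PP(W'\in E^\vartheta)+C(p\Lambda/\vartheta)^3(\epsilon+\epsilon').
\]
By Strassen's theorem \citep[Theorem~11.6.2]{D02}, this inequality for all closed $E$ yields the stated coupling. \qed

\subsection{Proof of Proposition~\ref{prop:strong}}

On $\cI_n$, the denominator in Proposition~\ref{prop:reduce} is negligible, so it suffices to approximate $U_n$. Let $u,u'\in\cI_n$, $\beta=e^u$, $\beta'=e^{u'}$, and $b^2=\beta^2+\beta'^2$. Double centering changes $H_u^0$ by at most $C\beta^{-d/2}$. Hence, up to a negligible error, $\Cov\{U_n(u),U_n(u')\}$ equals
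\[
\frac{n-1}n(4\beta\beta')^{d/2}\,\EE e^{-b^2\|X_1-X_2\|^2/2}
=\frac{n-1}n\cosh(u-u')^{-d/2}\,\pi^{-d/2}\int|\Psi(t)|^2w(t/b)\rd t .
\]
We have $\int\Psi_0^2\,w(\cdot/b)=\pi^{d/2}+O(b^{-2})$. By \eqref{eq:D},
\[
\int|\Psi-\Psi_0|^2w(\cdot/b)\leq Cb^{d/2}\ell/n\leq C\ell e^{-dr_n/2}.
\]
The covariances of $U_n$ and $G$ on $\cI_n$ therefore differ by a uniformly negligible amount.

Choose a grid in $\cI_n$ with mesh at most $\ell^{-2A-2}$ and $p\leq C\ell^{2A+3}$ points. Apply Lemma~\ref{lem:U} with $\vartheta=\ell^{-A-1}$. Since $\epsilon\leq2e^{-dr_n/2}$ is negligible, $U_n$ and $G$ can be coupled to within $\vartheta$ on the grid, with probability tending to one. Conditional distributions extend this coupling to the sample and the whole process $G$.

By the Cauchy--Schwarz inequality, the squared oscillation of $U_n$ on any grid cell is at most
\[
\ell^{-2A-2}\int_{\cI_n}U_n'(u)^2\rd u=O_\PP(\ell^{-2A-1}),
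\]
because $\EE U_n'(u)^2\leq C$. The same bound holds for $G$. \qed

\subsection{Proof of Proposition~\ref{prop:edge}}

Take $f=\varphi$, so that $\delta=0$, and work on the event used for \eqref{eq:eta}. There are three ranges.

First let $\beta\leq1$. For every multi-index $\nu$, $\EE|\partial^\nu\xi(t)|^2$ is bounded in $t$ and $n$. Apply the Sobolev embedding theorem on each cube $z+[0,1]^d$, $z\in\mathbb Z^d$, and sum with weights $(1+\|z\|)^{-d-1}$. This gives
\[
\max_{|\nu|=3}\sup_t(1+\|t\|)^{-d-1}|\partial^\nu\xi(t)|^2=O_\PP(1).
\]
The empirical and fitted distributions have the same moments up to order two. Thus $\xi+\eta$ and its derivatives up to order two vanish at the origin. Taylor's formula and \eqref{eq:eta} yield
\[
|\xi(t)+\eta(t)|^2\leq O_\PP(1)\|t\|^6(1+\|t\|)^{d+1}
\]
for all $t$ simultaneously. By \eqref{eq:raw}, $\sup_{\beta\leq1}\beta^{-6}T_{n,\beta}=O_\PP(1)$. Since $Z_n(\beta)\leq T_{n,\beta}/\sigma_\beta\leq C\beta^{-6}T_{n,\beta}$, this range contributes $O_\PP(1)$.

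Next let $\log\beta\in E$, where $E$ is $[0,r_n]$ or $[2\ell/d-r_n,2\ell/d]$. Proposition~\ref{prop:reduce} gives $\sup_{u\in E}|Z_n(e^u)-U_n(u)|=O_\PP(1)$. For $r_n\geq1$, the fundamental theorem of calculus and Young's inequality give
\begin{equation}\label{eq:four}
\sup_EU_n^4\leq4\int_E(U_n^4+U_n'^4).
\end{equation}
The right-hand side has mean at most $Cr_n$ by Lemma~\ref{lem:U}. This range contributes $O_\PP(r_n^{1/4})$.

Finally let $\beta=bn^{2/d}$ with $b\geq1$, and put $z_{jk}:=n^{2/d}(X_j-X_k)$. Drop the negative term in \eqref{eq:T} and use \eqref{eq:source}. This gives
\[
Z_n(\beta)\leq C+C\sum_{j\neq k}b^{d/2}e^{-b^2\|z_{jk}\|^2/4}
\leq C+C\sum_{j\neq k}\|z_{jk}\|^{-d/2}e^{-\|z_{jk}\|^2/8}.
\]
The last expression does not depend on $b$. Its mean is bounded, because each $z_{jk}$ has a density bounded by $n^{-2}$ and $\|z\|^{-d/2}e^{-\|z\|^2/8}$ is integrable. \qed

\subsection{Proof of Theorem~\ref{thm:null} and Corollary~\ref{cor:select}}

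We use the following result \citep[Theorem~8.2.5]{LLR83}. Let a standardized stationary Gaussian process have a covariance function that is $1-\lambda u^2/2+o(u^2)$ at zero and $o(1/\log u)$ at infinity. If $T\to\infty$ and $T\lambda^{1/2}e^{-y^2/2}/(2\pi)\to x\in(0,\infty)$ with $y>0$, then its maximum on $[0,T]$ is at most $y$ with probability tending to $e^{-x}$.

For $G$, we have $\lambda=d/2$, and $\cI_n$ has length asymptotic to $2\ell/d$. Therefore, for positive $y_n$,
\begin{equation}\label{eq:LLR}
\frac{\ell}{\pi\sqrt{2d}}e^{-y_n^2/2}\to x
\quad\Longrightarrow\quad\PP\Big(\max_{\cI_n}G\leq y_n\Big)\to e^{-x}.
\end{equation}
The condition is unaffected when $y_n$ is changed by $O(1/\ell)$. By Proposition~\ref{prop:strong}, the conclusion also holds for $M_n^\circ:=\max_{u\in\cI_n}Z_n(e^u)$. In particular, $M_n^\circ/a_n\to1$ in probability. Proposition~\ref{prop:edge} gives $\PP(M_n=M_n^\circ)\to1$, which proves part (i).

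For part (ii), write
\[
Q_\beta:=\frac{T_\beta(d)-m_\beta}{\sigma_\beta}=\sum_jb_j(N_j^2-1),\qquad
b_j:=\frac{\lambda_j(\beta,d)}{\sigma_\beta},\qquad 2\sum_jb_j^2=1 .
\]
The Berry--Esseen inequality, applied to the partial sums, bounds the Kolmogorov distance of $Q_\beta$ from $N(0,1)$ by $Cb_1$. By \eqref{eq:source}, this is $O(\beta^{-d/2})$, which is negligible for $\log\beta\in\cI_n$. Hence
\begin{equation}\label{eq:pcentral}
\nu_n\inf_{\log\beta\in\cI_n}p_n(\beta)=\nu_n\Phi(-M_n^\circ)+o(1)
=\{1+o_\PP(1)\}\frac{\ell}{\pi\sqrt{2d}}e^{-(M_n^\circ)^2/2}+o(1),
\end{equation}
by Mills' ratio. The right-hand side has a standard exponential limit.

For the remaining values of $\beta$, we claim that
\begin{equation}\label{eq:tail}
\PP(Q_\beta>y)\geq e^{-Cy^2},\qquad y\geq1,\ \beta>0 .
\end{equation}
Suppose first that $b_1\geq1/(32y)$. The sum over $j\geq2$ exceeds $-2$ with probability at least $3/4$. If also $N_1^2>32y(y+3)$, then $Q_\beta>y$, and \eqref{eq:tail} follows by independence.

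Suppose next that $b_1<1/(32y)$. For $0\leq z\leq1/4$, we have $z^2\leq-z-\frac12\log(1-2z)\leq2z^2$. Hence $t^2/2\leq\log\EE e^{tQ_\beta}\leq t^2$ for $0\leq t\leq8y$. With $t=4y$, the Paley--Zygmund inequality gives
\[
\PP(Q_\beta>y)\geq\PP\big(e^{tQ_\beta}>\tfrac12\EE e^{tQ_\beta}\big)\geq\tfrac14e^{-48y^2}.
\]
This proves \eqref{eq:tail}.

By \eqref{eq:tail} and Proposition~\ref{prop:edge}, the infimum of $p_n(\beta)$ over $\log\beta\notin\cI_n$ is at least $\exp\{-O_\PP(r_n^{1/2})\}$. Since $r_n^{1/2}=o(\log\ell)$, its product with $\nu_n$ tends to infinity in probability. Part (ii) follows.

The inequality in Corollary~\ref{cor:select} is immediate from part (ii). By the calculation in \eqref{eq:pcentral}, the limit is attained when $\widehat\beta_n$ is the smallest maximizer of $Z_n$ over $\log\beta\in\cI_n$. \qed

\subsection{Proof of Proposition~\ref{prop:prior}}

All estimates below are uniform in $j$. Drop this index, and put $K:=B^d$ and $\varsigma^2:=\theta K^{1/2}/n$. Then $\gamma(x)=\varsigma\gamma_0(Bx)$, and $\omega:=\varsigma+K^{-1/2}=O(n^{-c_0})$ by \eqref{eq:scales}.

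\emph{Membership in $\cF$.} The supremum of $|\gamma_0|$ on a unit cube has moments of all orders. By stationarity, the supremum of $|\gamma|^p$ on any unit cube has mean at most $C_pK\varsigma^p$, which tends to zero for a large fixed $p>d$. Summing over cubes with weights $(1+\|z\|)^{-p}$ shows that
\begin{equation}\label{eq:growth}
\sup_x\frac{|\gamma(x)|}{1+\|x\|}\ \text{ is almost surely finite and is }o_\PP(1).
\end{equation}
In particular, $f$ is well defined and has all moments.

Write $e^\gamma=1+\gamma+\varrho$, where $\varrho=\gamma^2\int_0^1(1-y)e^{y\gamma}\rd y$. Stationarity and Gaussian moment bounds give, for every $\nu$ and $x$,
\begin{equation}\label{eq:deriv}
\EE|\partial^\nu\gamma(x)|^2\leq C_\nu\varsigma^2B^{2|\nu|},\qquad
\EE|\partial^\nu\varrho(x)|^2\leq C_\nu\varsigma^4B^{2|\nu|}.
\end{equation}
For a fixed polynomial $P$, the variance of $\int P\varphi\gamma$ is at most $\varsigma^2K^{-1}\|\widehat q\|_1\|P\varphi\|_2^2$, and $\int P\varphi\varrho=O_\PP(\varsigma^2)$. Thus $\int\varphi e^\gamma=1+O_\PP(\varsigma\omega)$, and the moments of $f$ up to order four differ from those of $\varphi$ by $O_\PP(\varsigma\omega)$. Together with \eqref{eq:growth} and $R>d(d+2)$, this gives $\PP(f\in\cF)\to1$.

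\emph{The profile \eqref{eq:profile}.} Consider the norm
\[
\|F\|_*^2:=\int|\widehat F(t)|^2(1+\|t/B\|^2)^k\rd t\leq C\sum_{|\nu|\leq k}B^{-2|\nu|}\|\partial^\nu F\|_2^2 .
\]
Let $\varphi_f$ be the normal density with the same mean and the same covariance matrix $\Sigma$ as $f$. By \eqref{eq:deriv} and the moment estimates,
\[
\|\varphi\gamma\|_*=O_\PP(\varsigma),\qquad\|f-\varphi_f-\varphi\gamma\|_*=O_\PP(\varsigma\omega).
\]
For $\Sigma$ near $I_d$, each admissible $v$ satisfies $|(\det\Sigma)^{1/2}v(\Sigma^{1/2}t)-v(t)|\leq C\|\Sigma-I_d\|(1+\|t\|^2)^k$. With $A:=\widehat{\varphi\gamma}$, a change of variables now gives
\begin{align*}
\frac1n\int|\delta_f(t)|^2v(t/B)\rd t
&=(\det\Sigma)^{1/2}\int|\widehat f(t)-\widehat{\varphi_f}(t)|^2v(\Sigma^{1/2}t/B)\rd t\\
&=\int|A(t)|^2v(t/B)\rd t+O_\PP(\varsigma^2\omega).
\end{align*}
The Gaussian field $A$ satisfies $A(-t)=\overline{A(t)}$ and
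\[
\EE\{A(t)\overline{A(t')}\}=\frac{\varsigma^2}K\int w(t+z)w(t'+z)q(z/B)\rd z .
\]
Hence $\int|A|^2v(\cdot/B)$ has mean
\[
\varsigma^2\iint w(y)^2q(t-y/B)v(t)\rd t\rd y=\varsigma^2\Big\{\pi^{d/2}\int qv+O(B^{-1})\Big\}.
\]
For every $p$, the displayed covariance is at most $C_p\varsigma^2K^{-1}(1+\|t-t'\|)^{-p}(1+\|t\|/B)^{-p}$. Wick's formula therefore bounds the variance of $\int|A|^2v(\cdot/B)$ by $C\varsigma^4/K$. Since $n\varsigma^2\pi^{d/2}=\sqrt2\,\pi^{d/4}\tau B^{d/2}/\|q\|_2$, part (i) follows.

\emph{A lower bound for the likelihood ratio.} From now on, the sample has density $\varphi$ and is independent of $\gamma$. Write $\EE_X$ and $\EE_\gamma$ for the two expectations. Let $g:=\gamma-\int\gamma\varphi$ and $H(x,y):=n\Cov\{g(x),g(y)\}$. Then $H$ is the double centering of $\theta K^{1/2}\widehat q(B(x-y))$. It has type $(K,\Lambda)$ with $\Lambda=C\theta$, and $\epsilon:=K^{-1/2}+K^{1/2}/n=O(n^{-c_0})$. Rescaling and Plancherel's identity give
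\begin{equation}\label{eq:tau}
\tfrac12\EE_XH(X_1,X_2)^2=\tfrac12\theta^2\Big\{(2\pi)^d\|q\|_2^2\int\varphi^2+O(B^{-1})\Big\}=\tau^2+O(n^{-c_0}).
\end{equation}
Put $W:=n^{-1}\sum_{i<i'}H(X_i,X_{i'})$ and $\mathcal L:=\EE_\gamma\prod_i(f/\varphi)(X_i)$. We show that, outside an event of probability $O(n^{-c_0})$,
\begin{equation}\label{eq:LR}
\mathcal L\geq\{1-o(1)\}\,e^{W-\tau^2/2},
\end{equation}
with a nonrandom $o(1)$.

Let $\mathcal E(x):=\exp\{g(x)-H(x,x)/(2n)\}$. The function $H(x,x)$ is constant up to $O(\Lambda K^{-1/2})$. Therefore
\[
\prod_i\frac f\varphi(X_i)\geq e^{-o(1)}\Big(\int\mathcal E\varphi\Big)^{-n}\prod_i\mathcal E(X_i)
\geq e^{-o(1)}\exp\Big\{-n\int(\mathcal E-1)\varphi\Big\}\prod_i\mathcal E(X_i).
\]
We have $\EE_\gamma\prod_i\mathcal E(X_i)=e^W$. By the Cameron--Martin formula, weighting the law of $g$ by $e^{-W}\prod_i\mathcal E(X_i)$ shifts $g$ by $\chi(x):=n^{-1}\sum_iH(x,X_i)$. Consequently,
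\begin{equation}\label{eq:CM}
\mathcal L\geq e^{W-o(1)}\,\EE_\gamma e^{-\Xi},\qquad\Xi:=n\int(e^\chi\mathcal E-1)\varphi=\Xi_1+\Xi_2+\Xi_3,
\end{equation}
where
\[
\Xi_1:=n\int(e^\chi-1)\varphi,\quad\Xi_2:=n\int(\mathcal E-1)\varphi,\quad\Xi_3:=n\int(e^\chi-1)(\mathcal E-1)\varphi .
\]

Consider $\Xi_1$, and put $\Xi_1':=\frac n2\int\chi^2\varphi=(2n)^{-1}\sum_{i,i'}(H\circ H)(X_i,X_{i'})$. Its mean is the left-hand side of \eqref{eq:tau}. As in \eqref{eq:condcov}, its standard deviation is $O(\Lambda^2\epsilon)$. Since $|H|/n\leq\Lambda\epsilon\to0$, expanding $\{\EE_Xe^{tH(x,X_1)/n}\}^n$ gives
\begin{equation}\label{eq:mgf}
n\{\EE_Xe^{t\chi(x)}-1\}=\tfrac12t^2(H\circ H)(x,x)+O(\Lambda^4\epsilon),\qquad t\in\{1,2\}.
\end{equation}
Thus $\Xi_1-\Xi_1'$ has mean $O(\Lambda^4\epsilon)$. Because $\int\chi\varphi=0$ and $e^y\geq1+y+y^2/2+y^3/6$, its negative part is at most $n\int|\chi|^3\varphi$. This has mean $O(\Lambda^3\epsilon)$, as in \eqref{eq:moments}. It follows that $\EE_X|\Xi_1-\tau^2|=O(n^{-c_0})$.

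For $\Xi_2$, use the Hermite expansion of $\mathcal E(x)$ in $g(x)$. The linear term integrates to zero. The quadratic term gives
\[
\Xi_2':=\frac n2\int(g^2-\EE_\gamma g^2)\varphi\ \stackrel{\mathcal D}{=}\ \frac12\sum_i\zeta_i(N_i^2-1),
\]
where the $\zeta_i\in[0,\Lambda K^{-1/2}]$ are the eigenvalues of $H$ on $L^2(\varphi)$. By \eqref{eq:tau} and the Berry--Esseen inequality, $\Xi_2'$ is within Kolmogorov distance $O(n^{-c_0})$ of $N(0,\tau^2)$. The remaining terms satisfy
\[
\EE_\gamma(\Xi_2-\Xi_2')^2=n^2\iint\Big(e^{H/n}-1-\frac Hn-\frac{H^2}{2n^2}\Big)\varphi\otimes\varphi\leq C\Lambda^3\epsilon .
\]

The covariance kernel of $\mathcal E$ is $e^{H/n}-1$. By Schur's test, its operator norm on $L^2(\varphi)$ is at most $2\Lambda/(nK^{1/2})$. Moreover, Jensen's inequality and \eqref{eq:mgf} give $\EE_X(e^{\chi(x)}-1)^2\leq\EE_Xe^{2\chi(x)}-1\leq C\Lambda^2/n$. Hence $\EE_X\EE_\gamma\Xi_3^2\leq C\Lambda^3K^{-1/2}$.

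We have shown that $\EE_X\EE_\gamma|\Xi-\tau^2-\Xi_2'|=O(n^{-c_0})$. Apply Markov's inequality twice, decreasing $c_0$. Outside an event of probability $O(n^{-c_0})$, the conditional law of $\Xi$ given the sample is then within Kolmogorov distance $O(n^{-c_0})$ of $N(\tau^2,\tau^2)$. For such samples,
\begin{align*}
\EE_\gamma e^{-\Xi}\geq\EE_\gamma\min(e^{-\Xi},e^{\tau^2})
&\geq\EE\big(e^{\tau N_1-\tau^2}1_{\{N_1\leq2\tau\}}\big)-O(n^{-c_0}e^{\tau^2})\\
&=e^{-\tau^2/2}\Phi(\tau)-O(n^{-c_0}e^{\tau^2}).
\end{align*}
Since $\tau\to\infty$ and $e^{\tau^2}\leq\ell^3$ eventually, \eqref{eq:CM} gives \eqref{eq:LR}.

\emph{Averaging over scales.} Restore the index $j$. The spacing in \eqref{eq:scales} forces $J\leq\ell$ for large $n$. Hence \eqref{eq:LR} holds for all $j$ simultaneously, with probability tending to one. For $i<j$, the definition of type gives
\[
|\Cov(W_i,W_j)|\leq\Lambda^2(B_i/B_j)^{d/2},
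\]
which is negligible. By \eqref{eq:tau} and Lemma~\ref{lem:U}, there is a coupling with $\max_j|W_j-\tau N_j|=o_\PP(1)$.

Fix $\vartheta>0$, and put
\[
y:=(2\log J)^{1/2}-\vartheta=a_n-\vartheta+o(1),\qquad V_j:=e^{\tau N_j-\tau^2/2}1_{\{N_j\leq y\}} .
\]
Then $\EE V_j=\Phi(y-\tau)\to\Phi(-h-\vartheta)$, and $0\leq V_j\leq e^{y^2/2}=o(J)$. The variance of $J^{-1}\sum_jV_j$ therefore tends to zero. As $\vartheta$ is arbitrary,
\[
\overline{\mathcal L}:=\frac1J\sum_j\mathcal L_j\geq\Phi(-h)-o_\PP(1).
\]
The average probability of a type II error is $\EE_\varphi\{(1-\phi_n)\overline{\mathcal L}\}$. Since $\overline{\mathcal L}\geq0$, its limit inferior is at least $(1-\alpha)\Phi(-h)$. This proves part (ii). \qed

\subsection{Proof of Theorem~\ref{thm:power}}

By Theorem~\ref{thm:null}(i), the sequence $c_n$ satisfies the condition in \eqref{eq:LLR} with $e^{-x}=1-\alpha$. In particular, $c_n=a_n+o(1)$.

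For part (i), Plancherel's identity and $\|f^\circ\|_2^2\leq R$ give $D_n(\beta)\leq Cn\beta^{-d/2}$ for $\beta\geq1$. Thus, for large $n$, the supremum $D_n^*\geq a_n$ is attained at a nonrandom $\beta^*\leq n^{2/d}$. Since $U_n(\log\beta^*)=O_\PP(1)$, Proposition~\ref{prop:reduce} yields
\[
M_n\geq Z_n(\beta^*)=D_n^*\{1+o_\PP(1)\},
\]
which proves part (i).

For part (iii), apply Proposition~\ref{prop:prior} with $h'>h$ in place of $h$, with $q=v=w$, and with
\[
B_j=n^{1/(3d)}e^{jr_n},\qquad1\leq j\leq J=\lfloor\ell/(3dr_n)\rfloor .
\]
These scales satisfy \eqref{eq:scales} with $\varepsilon=1/(4d)$, and $\log B_j\in\cI_n$. Since $\|w\|_2=\pi^{d/4}$, \eqref{eq:D} and \eqref{eq:profile} give $D_n(B_j,f_j)=a_n+h'+o_\PP(1)$. Hence $f_j\in\mathcal A_n(h)$ with probability tending to one, uniformly in $j$. The worst-case power of $\phi_n$ on $\mathcal A_n(h)$ is therefore at most $\alpha+(1-\alpha)\Phi(h')+o(1)$. Now let $h'\downarrow h$.

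For part (ii), only the lower bound on the power remains. Take any sequence $f\in\mathcal A_n(h)$. By part (i), we may assume that $D_n^*\leq\ell$, so that Proposition~\ref{prop:strong} applies. Choose $u_0\in\cI_n$ with $D_n(e^{u_0})\geq a_n+h$. Since $D_n\geq0$,
\[
\PP_f(M_n\leq c_n)\leq\PP\Big\{\max_{\cI_n}G\leq c_n+1/\ell,\ G(u_0)\leq-h+o(1)\Big\}+o(1).
\]
The process $G^\circ(u):=G(u)-\cosh(u-u_0)^{-d/2}G(u_0)$ is independent of $G(u_0)$. On $E:=\{u\in\cI_n:|u-u_0|\geq r_n\}$, it differs from $G$ by $o_\PP(1/\ell)$ uniformly. Therefore
\[
\PP_f(M_n\leq c_n)\leq\PP\Big(\max_EG\leq c_n+3/\ell\Big)\Phi(-h)+o(1).
\]
Inequality \eqref{eq:four}, applied to $G$, shows that the maximum of $G$ on $\cI_n\setminus E$ is $O_\PP(r_n^{1/4})$. We may thus replace $E$ by $\cI_n$. By \eqref{eq:LLR}, the bound tends to $(1-\alpha)\Phi(-h)$. \qed

\subsection{Proof of Theorem~\ref{thm:Sobolev}}

Let $q_s(t):=\max(1-\|t\|^{2s},0)$. Integration in polar coordinates gives
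\[
\int q_s=\frac{\pi^{d/2}}{\Gamma(d/2+1)}\frac{2s}{d+2s},\qquad
\int q_s^2=\frac{4s}{d+4s}\int q_s,\qquad
\int\|t\|^{2s}q_s=\frac d{d+4s}\int q_s .
\]
For $\rho=\rho_n(s,c)$, define $B=B(s)$ by $L^2B^{-2s}=\rho^2d/(d+4s)$. Then \eqref{eq:rho} gives
\begin{equation}\label{eq:star}
\frac{(2\pi)^dn\rho^2}{\sqrt2\,\pi^{d/4}B^{d/2}}=ca_n\frac{\int q_s}{\|q_s\|_2},\qquad
\frac{(2\pi)^dnL^2B^{-2s}}{\sqrt2\,\pi^{d/4}B^{d/2}}=ca_n\frac{\int\|t\|^{2s}q_s}{\|q_s\|_2}.
\end{equation}
The function $B(s)$ is continuous, and $\log B(s)/\ell\to2/(d+4s)$ uniformly on $[s_1,s_2]$.

\emph{Part (i).} For a nonnegative function $q$, put
\[
R_0(q,s):=\frac{\|q_s\|_2\int q}{c\,\|q\|_2\int q_s},\qquad
R_1(q,s):=\frac{\|q_s\|_2\int\|t\|^{2s}q}{c\,\|q\|_2\int\|t\|^{2s}q_s}.
\]
At $q=q_{s_1}(\cdot/b)$ and $s=s_1$, these ratios equal $b^{d/2}/c$ and $b^{d/2+2s_1}/c$. Since $c<1$, we can choose $b\in(0,1)$ so that $R_0>1>R_1$. By approximation and continuity, there are a nonnegative even $q\in C_c^\infty(\R^d)$ and an $s'\in(s_1,s_2]$ such that
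\[
R_0(q,s)>1>R_1(q,s),\qquad s_1\leq s\leq s' .
\]
The range of $\log B(s)$ on $[s_1,s']$ is an interval whose length has order $\ell$. We can therefore pick $s^{(j)}\in[s_1,s']$ so that the numbers $B_j=B(s^{(j)})$ satisfy \eqref{eq:scales} for some $\varepsilon>0$.

Apply Proposition~\ref{prop:prior} with any fixed $h$ and with $k\geq s_2$. By \eqref{eq:profile} and \eqref{eq:star}, at $s=s^{(j)}$,
\[
\frac{|f_j|_0^2}{\rho_n(s,c)^2}=R_0(q,s)+o_\PP(1),\qquad\frac{|f_j|_s^2}{L^2}=R_1(q,s)+o_\PP(1).
\]
Thus $f_j\in\mathcal B_n(c)$ with probability tending to one, uniformly in $j$. The limit superior of the worst-case power is at most $\alpha+(1-\alpha)\Phi(h)$. Let $h\to-\infty$.

\emph{Part (ii).} Fix a small $\vartheta>0$. The ratio $q_s/w$ is a continuous function of $w\in[0,1]$, and it depends continuously on $s$ in the supremum norm. By the Weierstrass theorem and compactness, there is a finite set $\mathcal W$ of nonzero functions $v=\sum_{i=1}^{p}b_iw^i$ such that every $s\in[s_1,s_2]$ admits a $v\in\mathcal W$ with $|v-q_s|\leq\vartheta w$. Define
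\[
Z_n^v(\beta):=\frac{\pi^{d/4}}{\|v\|_2}\sum_{i=1}^pb_ii^{-d/4}Z_n(\beta/\sqrt i),\qquad
2r_n\leq\log\beta\leq\frac{2\ell}d-r_n .
\]
The test rejects if $M_n>c_n$, or if $Z_n^v(\beta)>a_n+1$ for some $v\in\mathcal W$ and some $\beta$ in this range.

The same linear combination of shifts of $G$ is a smooth stationary Gaussian process $G^v$ with variance
\[
\|v\|_2^{-2}\sum_{i,j}b_ib_j\Big(\frac{2\pi}{i+j}\Big)^{d/2}=1 .
\]
By Rice's formula, the probability that $G^v$ exceeds $y>0$ somewhere on $\cI_n$ is at most $\Phi(-y)+C\ell e^{-y^2/2}$. This tends to zero for $y=a_n+1/2$. By Proposition~\ref{prop:strong}, the test has asymptotic level $\alpha$.

Let $f\in\mathcal B_n(s,c)$. By Theorem~\ref{thm:power}(i), we may assume that $D_n^*\leq\ell$. Take $B=B(s)$ and the function $v$ chosen for $s$. Proposition~\ref{prop:strong} and \eqref{eq:D} give
\[
Z_n^v(B)=\frac{\int|\delta(t)|^2v(t/B)\rd t}{\sqrt2\,\pi^{d/4}B^{d/2}\|v\|_2}+O_\PP(1).
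\]
Since $v(t)\geq1-\vartheta-\|t\|^{2s}$, the numerator is at least
\[
(2\pi)^dn\{(1-\vartheta)\rho^2-L^2B^{-2s}\}=(2\pi)^dn\rho^2\Big(\frac{4s}{d+4s}-\vartheta\Big).
\]
By \eqref{eq:star},
\[
Z_n^v(B)\geq ca_n\,\frac{\|q_s\|_2^2-\vartheta\int q_s}{\|q_s\|_2(\|q_s\|_2+\vartheta\pi^{d/4})}+O_\PP(1).
\]
The fraction tends to one as $\vartheta\downarrow0$, uniformly in $s$. Since $c>1$, a small enough $\vartheta$ makes the power tend to one uniformly on $\mathcal B_n(c)$.

\emph{Part (iii).} For $s\geq1$, the function $y\mapsto\exp\{-y^{1/s}/(2\beta^2)\}$ is convex and decreasing on $[0,\infty)$. Apply Jensen's inequality to the probability density proportional to $|\delta|^2$. For $f\in\mathcal B_n(s,c)$, this gives
\[
\int|\delta(t)|^2w(t/\beta)\rd t\geq(2\pi)^dn\rho^2\exp\Big\{-\frac{(L/\rho)^{2/s}}{2\beta^2}\Big\}.
\]
Choose $\beta^2=(2/d)(L/\rho)^{2/s}$, which tends to infinity. By \eqref{eq:D}, \eqref{eq:rho}, and \eqref{eq:eff},
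\[
D_n^*\geq\{1-o(1)\}\,\kappa(2\pi)^d\Big(\frac d{2e}\Big)^{d/4}n\rho^2\Big(\frac\rho L\Big)^{d/(2s)}
=\{1-o(1)\}\,e_{d,s}\,c\,a_n .
\]
Theorem~\ref{thm:power}(i) completes the proof. \qed

\section{Numerical evaluations}\label{sec:num}

Table~\ref{tab:eff} evaluates \eqref{eq:eff}. Its last row is a lower bound for every $s\geq1$. Indeed, with $y=4s/d$, the part of $e_{d,s}^2$ that depends on $s$ is $(1+y)^{1+2/y}/(2+y)$. This tends to one as $y\to\infty$. It is at least one, because
\[
\frac2y\log(1+y)\geq\frac2{1+y}\geq\log\frac{2+y}{1+y}.
\]
By Stirling's formula, the last row decays like $(\pi d)^{-1/4}$.

\begin{table}[ht]
\centering
\caption{Guaranteed asymptotic efficiency $e_{d,s}$ of the maximized BHEP test relative to the best adaptive test, rounded to two decimals.}\label{tab:eff}
\begin{tabular}{lccccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$ & $d=5$ & $d=10$\\
\midrule
$s=1$ & 0.95 & 0.91 & 0.88 & 0.83 & 0.74\\
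$s=2$ & 0.87 & 0.83 & 0.80 & 0.76 & 0.70\\
$s\to\infty$ & 0.70 & 0.61 & 0.56 & 0.49 & 0.42\\
\bottomrule
\end{tabular}
\end{table}

These values are asymptotic. No rate of convergence is claimed in Theorem~\ref{thm:null}, and limits of Darling--Erd\H{o}s type are typically approached slowly. At moderate sample sizes, the null quantile of $M_n$ should be simulated from standard normal samples. Theorems~\ref{thm:power} and~\ref{thm:Sobolev} apply to the exact quantile as well.

\section*{Statement of AI use}

This paper was written by an AI system. The table was computed from the closed formula \eqref{eq:eff}, and no simulations were run.

\begin{thebibliography}{99}\small
\setlength{\itemsep}{0pt}

\bibitem[Allison and Santana(2015)]{AS15}
Allison, J. S. and Santana, L. (2015). On a data-dependent choice of the tuning parameter appearing in certain goodness-of-fit tests. \emph{J. Stat. Comput. Simul.} 85, 3276--3288.

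\bibitem[Baringhaus and Henze(1988)]{BH88}
Baringhaus, L. and Henze, N. (1988). A consistent test for multivariate normality based on the empirical characteristic function. \emph{Metrika} 35, 339--348.

\bibitem[Cai and Hu(2026)]{CH26}
Cai, L. and Hu, Q. (2026). Approximation theorems for high-dimensional canonical U-statistics: Gaussian chaos and phase transition. arXiv:2609.20529.

\bibitem[Darling and Erd\H{o}s(1956)]{DE56}
Darling, D. A. and Erd\H{o}s, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. \emph{Duke Math. J.} 23, 143--155.

\bibitem[Dudley(2002)]{D02}
Dudley, R. M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[Ebner et~al.(2026)]{EEHOR26}
Ebner, B., Edelmann, D., Henze, N., Ouimet, F. and Richards, D. (2026). Spectral analysis of Gaussian integral operators arising in BHEP tests. arXiv:2609.28464.

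\bibitem[Ebner and Henze(2020)]{EH20}
Ebner, B. and Henze, N. (2020). Tests for multivariate normality---a critical review with emphasis on weighted $L^2$-statistics. \emph{TEST} 29, 845--892.

\bibitem[Ebner and Henze(2026)]{EH26}
Ebner, B. and Henze, N. (2026). Four-moment approximations and fast $p$-values for BHEP tests of multivariate normality. arXiv:2609.35037.

\bibitem[Epps and Pulley(1983)]{EP83}
Epps, T. W. and Pulley, L. B. (1983). A test for normality based on the empirical characteristic function. \emph{Biometrika} 70, 723--726.

\bibitem[Ermakov(1990)]{E90}
Ermakov, M. S. (1990). Minimax detection of a signal in a Gaussian white noise. \emph{Theory Probab. Appl.} 35, 667--679.

\bibitem[Fan(1996)]{F96}
Fan, J. (1996). Test of significance based on wavelet thresholding and Neyman's truncation. \emph{J. Amer. Statist. Assoc.} 91, 674--688.

\bibitem[Fromont and Laurent(2006)]{FL06}
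Fromont, M. and Laurent, B. (2006). Adaptive goodness-of-fit tests in a density model. \emph{Ann. Statist.} 34, 680--720.

\bibitem[Gkoumas et~al.(2026)]{GPT26}
Gkoumas, N., Papadatos, N. and Trevezas, S. (2026). Hermite spectra and kernel factorization for Gaussian-weighted tests of normality. arXiv:2609.14395.

\bibitem[G\"urtler(2000)]{G00}
G\"urtler, N. (2000). \emph{Asymptotische Untersuchungen zur Klasse der BHEP-Tests auf multivariate Normalverteilung mit festem und variablem Gl\"attungsparameter}. Dissertation, Universit\"at Karlsruhe.

\bibitem[Hagrass and Sriperumbudur(2026)]{HS26}
Hagrass, O. and Sriperumbudur, B. K. (2026). Regularization vs.\ convolution in kernel-based hypothesis testing. arXiv:2611.06778.

\bibitem[Hall(1984)]{Ha84}
Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.

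\bibitem[Hall and Heyde(1980)]{HH80}
Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Henze(1997)]{H97}
Henze, N. (1997). Extreme smoothing and testing for multivariate normality. \emph{Statist. Probab. Lett.} 35, 203--213.

\bibitem[Henze and Wagner(1997)]{HW97}
Henze, N. and Wagner, T. (1997). A new approach to the BHEP tests for multivariate normality. \emph{J. Multivariate Anal.} 62, 1--23.

\bibitem[Henze and Zirkler(1990)]{HZ90}
Henze, N. and Zirkler, B. (1990). A class of invariant consistent tests for multivariate normality. \emph{Comm. Statist. Theory Methods} 19, 3595--3617.

\bibitem[Ingster(2000)]{I00}
Ingster, Yu. I. (2000). Adaptive chi-square tests. \emph{J. Math. Sci.} 99, 1110--1119.

\bibitem[Ingster and Suslina(2003)]{IS03}
Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

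\bibitem[Leadbetter et~al.(1983)]{LLR83}
Leadbetter, M. R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.

\bibitem[Lenk(1988)]{L88}
Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. \emph{J. Amer. Statist. Assoc.} 83, 509--516.

\bibitem[Li and Yuan(2024)]{LY24}
Li, T. and Yuan, M. (2024). On the optimality of Gaussian kernel based nonparametric tests against smooth alternatives. \emph{J. Mach. Learn. Res.} 25. arXiv:1909.03302.

\bibitem[Schrab et~al.(2023)]{Sch23}
Schrab, A., Kim, I., Albert, M., Laurent, B., Guedj, B. and Gretton, A. (2023). MMD aggregated two-sample test. \emph{J. Mach. Learn. Res.} 24.

\bibitem[Spokoiny(1996)]{S96}
Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.} 24, 2477--2498.

\bibitem[Tenreiro(2009)]{T09}
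Tenreiro, C. (2009). On the choice of the smoothing parameter for the BHEP goodness-of-fit test. \emph{Comput. Statist. Data Anal.} 53, 1038--1053.

\bibitem[Tenreiro(2011)]{T11}
Tenreiro, C. (2011). An affine invariant multiple test procedure for assessing multivariate normality. \emph{Comput. Statist. Data Anal.} 55, 1980--1992.

\bibitem[Tenreiro(2019)]{T19}
Tenreiro, C. (2019). On the automatic selection of the tuning parameter appearing in certain families of goodness-of-fit tests. \emph{J. Stat. Comput. Simul.} 89, 1780--1797.

\end{thebibliography}
\end{document}
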